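\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ege}{\epsilon^\ast_{\mathrm{ge}}}
\newcommand{\erep}{\epsilon^\ast_{\mathrm{rep}}}

\title{Exact Asymptotic Breakdown Points of Minimum S-Divergence Estimators under Gross-Error and Replacement Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum S-divergence estimators, indexed by two tuning parameters $\alpha$ and $\lambda$, form a large class of robust alternatives to maximum likelihood. Roy et al.\ (2023) bounded their asymptotic breakdown point from below along restricted sequences of contaminating densities. In this paper we find its exact value for every $\alpha\in[0,1)$ and $\lambda<0$, under arbitrary contamination and in general, possibly misspecified, models. For $\lambda>0$ the value is zero under a mild condition. These results decide two conjectures of Roy et al.\ and give the sharp dependence on dimension over log-concave models. We also find the almost sure limit of the finite-sample replacement breakdown point of kernel-based estimators of location and scatter. For the minimum Hellinger distance estimator at the model, this limit is $(3-\sqrt5)/2$ in every dimension.
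\end{abstract}

\section{Introduction}

A parametric model can be fitted by minimizing a divergence between the model density and a density estimate. Since the work of \citet{beran} on the Hellinger distance, it has been known that such estimators can be both robust and efficient. Two much used families are the power divergences of \citet{cr} and the density power divergences (DPD) of \citet{bhhj}. Both are contained in the S-divergence family of \citet{ghosh17}, as the cases $\alpha=0$ and $\lambda=0$.

The breakdown point \citep{hampel,dh} is the standard global measure of robustness. Exact values are available for several criteria that are linear in the data distribution. \citet{huber} found them for M-estimators of location, and \citet{bhhj} obtained $\alpha(1+\alpha)^{-3/2}$ for the minimum DPD estimator of a normal mean and variance under a distant point mass.

For nonlinear criteria, most results are lower bounds. For the minimum Hellinger distance estimator (MHDE), \citet{tb} obtained $1/4$, and \citet{simpson} and \citet{toma} obtained $1/2$ under gross errors; see also \citet{dl}. \citet{lindsay} and \citet{pb} treated other disparities, and \citet{gb14} treated the S-Hellinger distances. The closest work to ours is \citet{roy23}, whose Theorem 3.1 gives a lower bound for the minimum S-divergence (MSD) functional. It assumes a correctly specified model, bounded $L^{1+\alpha}$ norms, and contaminating densities that become singular to the model and satisfy a further inequality. It also requires $-1\le\lambda(1-\alpha)<\alpha$. Lower bounds of this type have since been obtained for the DPD with non-homogeneous data \citep{jana} and for generalized alpha-beta divergences \citep{roy26}.

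\citet{roy23} conjectured that, for $\alpha<1$, the breakdown point is $1/2$ when $\lambda<-1/(1-\alpha)$ and is usually $0$ when $\lambda>\alpha/(1-\alpha)$. They also asked about misspecified models and sparse contamination. Our contributions are the following.
\begin{enumerate}
\item For all $\alpha\in[0,1)$ and $\lambda<0$ we find the exact breakdown point under arbitrary contamination (Theorem~\ref{thm:main}). For a prescribed contaminating sequence, we replace the bound of \citet{roy23} by one that is at least as large, needs fewer assumptions and has a converse (Theorem~\ref{thm:seq}).
\item We show that the first conjecture is true for $\alpha=0$ and false for every $\alpha\in(0,1)$. The second holds, under a mild condition, for all $\lambda>0$. For normal location and scatter, contamination of one coordinate is as harmful as arbitrary contamination.
\item We give a sharp bound over all log-concave models on $\R^p$. For fixed $\lambda<0$, it stays away from zero as $p\to\infty$ exactly when $\alpha=O(p^{-1/2})$.
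\item For $-1/(1-\alpha)<\lambda<0$ we also allow observations to be replaced. In location-scatter models we prove that the resulting value is the almost sure limit of the finite-sample breakdown point (Theorem~\ref{thm:finite}).
\end{enumerate}

Section~\ref{sec:def} fixes the definitions and Section~\ref{sec:theory} states the results. Examples follow in Section~\ref{sec:ex}, and limitations are discussed in Section~\ref{sec:con}. The proofs are in the Appendix.

\section{Preliminary definitions}\label{sec:def}

\subsection{Minimum S-divergence estimator}

Integrals are taken with respect to a $\sigma$-finite measure $\mu$. For $\alpha\in[0,1]$ and $\lambda\in\R$ put
\[
s=1+\alpha,\qquad A=1+\lambda(1-\alpha),\qquad B=s-A,\qquad M_f=\int f^s .
\]
Let $\D$ be the set of probability densities in $L^s$. The S-divergence is
\[
S(h,f)=\int\sigma(h,f),\qquad \sigma(h,f)=\frac{f^s}{A}-\frac{s}{AB}f^Bh^A+\frac{h^s}{B}\ \ge 0,
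\]
with limits taken at $A=0$ and $B=0$, and with $\sigma(0,0)=0$. The true density $g$ and the model densities $f_\theta$, $\theta\in\Theta$, belong to $\D$, and we write $M_\theta=M_{f_\theta}$. The MSD functional at $h$ minimizes $S(h,f_\theta)$ over $\Theta$.

Let $\ell_A(t)=(t^A-1)/A$, with $\ell_0=\ln$. Suppose $B>0$. For $h\ge0$, let $R(h,f)$ be the power mean of order $A$ of $h/f$ under the density $f^s/M_f$. Thus $R(h,f)^A=\int f^Bh^A/M_f$ for $A\neq0$, and $R$ is a geometric mean for $A=0$. For $h\in L^s$,
\begin{equation}\label{eq:Q}
S(h,f)=\frac{M_h}{B}-\frac sB\,Q(h,f),\qquad Q(h,f):=\int_{f>0}f^s\Big\{\ell_A\Big(\frac hf\Big)+\frac1s\Big\}.
\end{equation}
So the MSD functional maximizes $Q(h,f_\theta)$. We also have
\[
Q(h,f)=M_f\{\ell_A(R(h,f))-\ell_A(\rho)\},\qquad \rho:=(B/s)^{1/A}\in(0,1),
\]
where $\rho=e^{-1/s}$ if $A=0$. The criterion $Q$ is nondecreasing in $h$ and is at most $M_h/s$. Moreover $R(ch,f)=cR(h,f)$, $R(f,f)=1$ and $R(h,f)\le(M_h/M_f)^{1/s}$.

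\subsection{Breakdown point}

The parameter space $\Theta$ is a noncompact, locally compact, separable metric space, such as an open subset of $\R^d$. We write $\theta\to\partial\Theta$ when $\theta$ leaves every compact set. A compact set $K$ \emph{confines} a density $h$ if
\[
\inf_{\theta\in K}S(h,f_\theta)<\inf_{\theta\notin K}S(h,f_\theta),
\]
and $h$ \emph{escapes} $K$ if the reverse strict inequality holds. A set of densities is \emph{stable} if one compact set confines all its members. It \emph{breaks down} if every compact set is escaped by some member.

We consider the neighbourhoods $\mathcal N_\epsilon=\{u+\epsilon k:u\in\U_\epsilon,\ k\in\D\}$ under two schemes:
\begin{align*}
\text{gross errors:}\quad&\U_\epsilon=\{(1-\epsilon)g\},\\
\text{replacement:}\quad&\U_\epsilon=\Big\{u:0\le u\le g,\ \int u=1-\epsilon\Big\}.
\end{align*}
The first is the scheme of \citet{roy23}. The second gives the total variation ball of radius $\epsilon$ in $\D$. The asymptotic breakdown point \emph{equals} $\epsilon^\ast$ if $\mathcal N_\epsilon$ is stable for $0<\epsilon<\epsilon^\ast$ and breaks down for $\epsilon^\ast<\epsilon<1$. Such a statement does not depend on how ties between minimizers are resolved. We denote the two values by $\ege$ and $\erep$. Unlike \citet{roy23}, we do not truncate them at $1/2$.

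\section{Exact breakdown point under general model setups}\label{sec:theory}

A sequence of functions $F_m\ge0$ \emph{vanishes} if $\int\min\{F_m,H\}\to0$ for every integrable $H\ge0$. It suffices to check one strictly positive $H$. Equivalently, every subsequence has a further subsequence tending to zero almost everywhere.

We begin with $A<1$, which means $\alpha<1$ and $\lambda<0$. Then $B>0$. We use two assumptions, neither of which involves the contamination.
\begin{enumerate}
\item[(C1)] The sequence $f_{\theta_m}$ vanishes whenever $\theta_m\to\partial\Theta$.
\item[(C2)] For some $a\in(0,1)$ with $a\ge A$, the map $\theta\mapsto f_\theta$ is continuous into $L^r$, where $r=1+\alpha/(1-a)$. Also, $S(g,f_\theta)<\infty$ for some $\theta$.
\end{enumerate}
For $g>0$, (C1) is Assumption (BP2) of \citet{roy23}. By Scheff\'e's lemma and interpolation, (C2) gives continuity in $L^t$ for all $1\le t\le r$. Its second part is automatic if $A>0$ or if $g$ is in the model. We do not assume that $M_\theta$ is bounded, so implosion of a scale parameter is covered.

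Put $q=B/(1-A)=1+\alpha/(1-A)$. The \emph{escort} of a density $f\in L^r$ is $e_f=f^q/\int f^q$. Define
\[
\kappa(f)=\Big\{\frac{(\int f^q)^{1-A}}{M_f}\Big\}^{1/A}\ \ (A\ne0),\qquad
\kappa(f)=\frac1{M_f}\exp\Big(\frac{\alpha}{M_f}\int f^s\ln f\Big)\ \ (A=0).
\]
Lemma~\ref{lem:escort} shows that $\kappa(f)=\sup_{k\in\D}R(k,f)=R(e_f,f)\ge1$. So the contamination that pulls the fit most strongly towards $f$ is the escort of $f$, which is in general different from $f$. Set
\begin{gather*}
U_\theta(\epsilon)=M_\theta\{\ell_A(\epsilon\kappa(f_\theta))-\ell_A(\rho)\},\\
W(\epsilon)=\limsup_{\theta\to\partial\Theta}U_\theta(\epsilon),\qquad
V(\epsilon)=\inf_{u\in\U_\epsilon}\sup_{\theta\in\Theta}Q(u,f_\theta).
\end{gather*}
The function $W$ is nondecreasing and $V$ is nonincreasing. We use the convention $\sup\emptyset=0$.

\begin{theorem}\label{thm:main}
Assume (C1) and (C2). Consider gross errors with $A<1$, or replacement with $0<A<1$. Then the asymptotic breakdown point of the MSD functional equals
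\[
\epsilon^\dagger=\sup\{\epsilon\in(0,1):W(\epsilon)<V(\epsilon)\}.
\]
\end{theorem}

The formula can be evaluated in many models. A \emph{location-scatter model} is one of the form
\[
f_\theta(y)=\det(\Sigma)^{-1/2}f_0\big(\Sigma^{-1/2}(y-\xi)\big),\qquad\theta=(\xi,\Sigma)\in\R^p\times\mathcal P,
\]
where $f_0$ is a bounded Lebesgue density and $\mathcal P$ is a nonempty, relatively closed set of positive definite matrices. Such a model satisfies (C1) and the continuity in (C2), by Lemma~\ref{lem:ls}. A change of variables gives $\kappa(f_\theta)=\kappa(f_0)$ and $M_\theta=M_{f_0}\det(\Sigma)^{-\alpha/2}$.

\begin{corollary}\label{cor:closed}
Assume (C1), (C2) and $A<1$. Let $\tau=\sup_\theta R(g,f_\theta)$ and $\kappa=\limsup_{\theta\to\partial\Theta}\kappa(f_\theta)$.
\begin{enumerate}
\item[(a)] If $M_\theta$ is constant, then $\ege=\tau/(\tau+\kappa)$.
\item[(b)] If $\alpha>0$ and the model is a location-scatter model in which $\det\Sigma$ takes arbitrarily small and arbitrarily large values, then $\ege=\min\{\rho/\kappa,\ (1-\rho/\tau)_+\}$.
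\end{enumerate}
\end{corollary}

In both cases, misspecification enters only through the number $\tau$. For the power divergences at the model, the answer does not depend on the model.

\begin{corollary}\label{cor:pd}
Let $\alpha=0$ and $\lambda<0$. Assume (C1) and (C2), and let $g$ belong to the model. Then $\ege=1/2$. If also $\lambda>-1$ and $\mu$ is nonatomic, then $\erep$ is the root in $(0,1)$ of
\[
\epsilon^{1+\lambda}+\epsilon=1 .
\]
For the MHDE $(\lambda=-1/2)$ this gives $\erep=(3-\sqrt5)/2\approx0.382$.
\end{corollary}

The two schemes differ because deleting a set of probability $\epsilon$ can multiply $\int f_\theta^Bg^A$ by $1-\epsilon$, whereas gross errors multiply it by $(1-\epsilon)^A$. As $\lambda$ decreases from $0$ to $-1$, the replacement breakdown point falls from $1/2$ to $0$.

To describe the effect of dimension, let
\[
\gamma=\big(s/q^{1-A}\big)^{1/A}\ \ (A\ne0),\qquad\gamma=se^{-\alpha/s}\ \ (A=0).
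\]
For $\alpha>0$, $\ln\gamma$ is $\alpha^2/(1-A)$ times the second divided difference of $-\ln$ at the points $1,s,q$. Hence
\begin{equation}\label{eq:gamma}
\frac{\alpha^2}{2(1-A)\max\{s,q\}^2}\le\ln\gamma\le\frac{\alpha^2}{2(1-A)} .
\end{equation}

\begin{corollary}\label{cor:lc}
Assume (C1), (C2), $\alpha>0$ and $A<1$. Let every $f_\theta$ be a log-concave density on $\R^p$, and let $g$ belong to the model. Then
\[
\ege\ge\min\{\rho\gamma^{-p},\ 1-\rho\}.
\]
If $M_\theta$ is constant, then $\ege\ge1/(1+\gamma^p)$.
\end{corollary}

Section~\ref{sec:ex} shows that the second bound is attained, and that the first is attained whenever $\rho\gamma^{-p}\le1-\rho$. For fixed $\lambda<0$, it follows from \eqref{eq:gamma} that the bounds stay away from zero as $p\to\infty$ if and only if $\alpha=O(p^{-1/2})$.

We next take $A>1$, which means $\alpha<1$ and $\lambda>0$. Here $B$ may have any sign.

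\begin{theorem}\label{thm:zero}
Let $A>1$ and let $\mu$ be nonatomic. Suppose that for each compact $K$ there are a parameter $\theta'$ with $S(g,f_{\theta'})<\infty$, a set $E$ with $\mu(E)>0$, and constants $0<c<c'$ such that $f_\theta\le c$ and $f_{\theta'}\ge c'$ on $E$ for all $\theta\in K$. Then $\ege=\erep=0$.
\end{theorem}

The condition holds, for example, in correctly specified normal models with unrestricted mean. Take for $f_{\theta'}$ a distant translate of $g$, and for $E$ the unit ball around its mean.

We now return to the setting of \citet{roy23}, in which one sequence $\mathbf k=(k_m)$ in $\D$ is prescribed. Let $h_m=(1-\epsilon)g+\epsilon k_m$, let $V$ refer to gross errors, and put
\[
W_{\mathbf k}(\epsilon)=\sup_{\theta_m\to\partial\Theta}\ \limsup_{m\to\infty}Q(\epsilon k_m,f_{\theta_m}),\qquad
\epsilon^\dagger_{\mathbf k}=\sup\{\epsilon\in(0,1):W_{\mathbf k}(\epsilon)<V(\epsilon)\}.
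\]

\begin{theorem}\label{thm:seq}
Let $A,B>0$, and suppose that $\int\min\{g,f_\theta\}\to0$ as $\theta\to\partial\Theta$.
\begin{enumerate}
\item[(a)] If $0<\epsilon<\epsilon^\dagger_{\mathbf k}$, then one compact set confines $h_m$ for all large $m$.
\item[(b)] Suppose also that $g>0$, that $\theta\mapsto f_\theta$ is continuous into $L^s$, that $k_m$ vanishes and that $\sup_mM_{k_m}<\infty$. If $\epsilon^\dagger_{\mathbf k}<\epsilon<1$, then every compact set is escaped by infinitely many $h_m$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:Q}, Assumption (BP3) of \citet{roy23} implies that $\limsup_mQ(\epsilon k_m,f_{\theta_m})<Q((1-\epsilon)g,g)$ along boundary sequences, for all $\epsilon$ below their bound $\widetilde\epsilon$. The supremum defining $W_{\mathbf k}$ is attained (Appendix~\ref{app:seq}), and $Q((1-\epsilon)g,g)\le V(\epsilon)$ when $g$ is in the model. Hence $\epsilon^\dagger_{\mathbf k}\ge\widetilde\epsilon$. For $A>0$, part (a) therefore contains their Theorem 3.1, without their singularity assumption (BP1) or their boundedness assumption (BP4).
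\end{remark}

Finally, we pass from the functional to the estimator. Let $X_1,X_2,\dots$ be independent with density $g$ on $\R^p$. Let $\varphi$ be a bounded density, $\varphi_b=b^{-p}\varphi(\cdot/b)$, and
\[
\widehat g_n=\frac1n\sum_{i=1}^n\varphi_{b_n}(\cdot-X_i),
\]
where the bandwidths are nonrandom, $b_n\to0$ and $nb_n^p\to\infty$. Consider the set of kernel estimates obtained by replacing at most $m$ observations with arbitrary points. The finite-sample replacement breakdown point $\widehat\epsilon_n$ is the smallest $m/n$ for which this set is not stable, or $1$ if there is none.

\begin{theorem}\label{thm:finite}
In any location-scatter model, for $0<A<1$ and any $g\in\D$, we have $\widehat\epsilon_n\to\erep$ almost surely. In particular, for the MHDE at the model, $\widehat\epsilon_n\to(3-\sqrt5)/2$ almost surely in every dimension.
\end{theorem}

\section{Examples and illustrations}\label{sec:ex}

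In this section $0<\alpha<1$ and $\lambda<0$, so that $\gamma>1$, and $g$ belongs to the model. We take $f_0(y)\propto\exp(-\|y\|^\nu/\nu)$ on $\R^p$. The case $\nu=2$ is the normal model, and the case $\nu=1$ gives the sharpness of Corollary~\ref{cor:lc}. Since $\int f_0^t=f_0(0)^{t-1}t^{-p/\nu}$, we have $\kappa=\gamma^{p/\nu}$.

\subsection{Location model}

Here $M_\theta=M_g$ and $\tau=1$. Corollary~\ref{cor:closed}(a) gives
\[
\ege=\frac1{1+\gamma^{p/\nu}}<\frac12 .
\]
This includes $\lambda<-1/(1-\alpha)$. So the first conjecture of \citet{roy23} fails for every $\alpha\in(0,1)$, already for a univariate normal mean. By Lemma~\ref{lem:interior}, breakdown is caused by translates of the single bounded density $e_{f_0}$. The value $1/2$ in their Remark 3.4 concerns contamination by translates of $f_0$ only.

\subsection{Location and scatter model}

Let $\Sigma$ be unrestricted, and put $\beta=\rho\gamma^{-p/\nu}$. The escorts of the model densities form the model again. So $g$ is an escort and $\tau=\kappa$, and Corollary~\ref{cor:closed}(b) gives
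\begin{equation}\label{eq:ls}
\ege=\min\{\beta,\ 1-\beta\}.
\end{equation}
Here $W(\epsilon)=0$ for $\epsilon\le\beta$ and $W(\epsilon)=\infty$ otherwise. Under replacement, \eqref{eq:J} and Lemma~\ref{lem:delete} show that $V(\epsilon)>0$ exactly when $1-\epsilon>\beta^A$. Therefore
\[
\erep=\min\{\beta,\ 1-\beta^A\}\qquad(0<A<1).
\]

Formula \eqref{eq:ls} suggests a choice of $\lambda$. With $t=1-A$,
\[
-\ln\beta=\frac{\chi(t)-\chi(1)}{t-1},\qquad\chi(t)=\ln(\alpha+t)+\frac p\nu\,t\ln\Big(1+\frac\alpha t\Big).
\]
Since $\chi$ is strictly concave, $\beta$ increases strictly with $t$. Its limit at $t=0$ is below $\alpha/s<1/2$, and its limit at infinity is $1$. Thus for each $\alpha$ and $p$ there is exactly one $\lambda^\ast<0$ with $\ege=1/2$, while $\ege\to0$ as $\lambda\to-\infty$. As $p\to\infty$ the solution of $\beta=1/2$ has $t\to\infty$, and the last display gives
\[
\lambda^\ast\sim-\frac{p\,\{\alpha-\ln(1+\alpha)\}}{\nu(1-\alpha)\ln2}.
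\]
The influence function at the model does not depend on $\lambda$ \citep{ghosh17}, so this choice leaves it unchanged. Table~\ref{tab} evaluates the formulas in two cases.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
&Model and scheme&$p=1$&$p=10$&$p=50$\\
\midrule
$\lambda=-1$&location, gross errors&0.485&0.357&0.050\\
$(\rho=4/9,\ \gamma=9/8)$&location and scatter, gross errors&0.419&0.247&0.023\\
&location and scatter, replacement&0.353&0.247&0.023\\
\midrule
$\lambda=-4$&location, gross errors&0.495&0.449&0.265\\
$(\rho=3/5,\ \gamma=25/24)$&location and scatter, gross errors&0.412&0.489&0.216\\
\bottomrule
\end{tabular}
\caption{Exact breakdown points in the $p$-variate normal model for $\alpha=1/2$.}\label{tab}
\end{table}

\subsection{Normal model with one contaminated coordinate}

In the normal location and scatter model, let $g$ be $N(0,I_p)$. Allow only contaminations $k$ that replace the first coordinate by an independent $N(z,v)$ variable. Each such $k$ is the escort of a model density $f_\theta$, so $Q((1-\epsilon)g+\epsilon k,f_\theta)\ge U_\theta(\epsilon)$, and the right side does not depend on $z$.

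Fix a compact set $K$. If $\epsilon>\beta$, then $U_\theta(\epsilon)\to\infty$ as $v\to0$. If $\epsilon>1-\beta$, then
\[
\sup_{\vartheta\in K}Q((1-\epsilon)g,f_\vartheta)\le\sup_{\vartheta\in K}U_\vartheta(1-\epsilon)<0,
\]
while $U_\theta(\epsilon)\to0$ as $v\to\infty$. In either case, fix a suitable $v$ and let $z\to\infty$. By Lemma~\ref{lem:interior}, the contaminated density escapes $K$. The breakdown point is therefore still given by \eqref{eq:ls}.

\subsection{Normal scatter model with exploding contamination}

Take the model $N(0,\Sigma)$, with $0<A<1$, and any sequence with $M_{k_m}\to0$. For this setting \citet[Sections 4.2 and 4.3]{roy23} obtain the lower bound $\min\{1/2,1-\rho\}$, after bounding $\det\Sigma$ away from zero. We leave $\Sigma$ unrestricted. From $-BM_\theta/(As)\le Q(\epsilon k_m,f_\theta)\le M_{k_m}/s$ we get $W_{\mathbf k}=0$. Since $\tau=\kappa$, Theorem~\ref{thm:seq} gives the exact value $1-\rho\gamma^{-p/2}$, which is strictly larger than their bound.

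\section{Conclusion}\label{sec:con}

For $\lambda<0$, the breakdown point of the MSD functional is decided by comparing the best fit to the retained data with the fit to escort densities near the boundary. For $\alpha=0$ the answer at the model is free of the dimension. For fixed $\alpha>0$ and $\lambda$ it can decay exponentially with the dimension, and in normal models a dimension-dependent choice of $\alpha$ or $\lambda$ prevents this.

Some cases are not covered. The DPD subfamily $A=1$, whose criterion is linear in the data distribution, appears only in Theorem~\ref{thm:seq}. Replacement is not treated for $A\le0$. Assumption (C1) excludes models, such as mixtures, in which only part of the mass escapes at the boundary. Theorem~\ref{thm:finite} does not allow data-driven bandwidths.

\appendix
\section{Proofs of the results}

We first record two facts about $Q$ and prove five lemmas. For $c>0$,
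\begin{equation}\label{eq:scale}
Q(ch,f)=c^AQ(h,f)+\frac Bs\,\ell_A(c)M_f .
\end{equation}
Next let $a\in(0,1)$ and $a\ge A$. For $y\ge\eta>0$ and $z\ge0$,
\[
\ell_A(y+z)-\ell_A(y)\le\eta^{A-a}\int_y^{y+z}t^{a-1}dt\le c_\eta z^a,\qquad c_\eta=\eta^{A-a}/a .
\]
Hence, for functions $h\ge\eta f$ and $v\ge0$,
\begin{equation}\label{eq:add}
Q(h+v,f)\le Q(h,f)+c_\eta\int f^{s-a}v^a .
\end{equation}

\begin{lemma}\label{lem:escort}
Under (C2) with $A<1$, we have $\sup_{k\in\D}R(k,f_\theta)=R(e_{f_\theta},f_\theta)=\kappa(f_\theta)\in[1,\infty)$. Consequently $U_\theta(\epsilon)=\sup_{k\in\D}Q(\epsilon k,f_\theta)$.
\end{lemma}

\begin{proof}
Write $f=f_\theta$. The function $f^s\ell_A(f^{q-1})$ equals $(f^q-f^s)/A$ or $\alpha f^s\ln f$. It is integrable because $f\in L^1\cap L^r$, and $\kappa(f)$ is finite. Since $B=q(1-A)$, the number $R(k,f)$ is $\kappa(f)$ times the power mean of order $A$ of $k/e_f$ under $e_f$. This mean is at most the arithmetic mean, which is at most $1$. Equality holds at $k=e_f$.

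As $e_f$ need not lie in $L^s$, put $v_T=f\min\{f,T\}^{q-1}$ for $T\ge1$. Then $v_T/\int v_T\in\D$ and $v_T\uparrow f^q$. Also $\ell_A(v_T/f)\ge\min\{0,\ell_A(f^{q-1})\}$. Monotone convergence gives $R(v_T/\int v_T,f)\to\kappa(f)$. Finally, $\kappa(f)\ge R(f,f)=1$.
\end{proof}

For $0<A<1$ the same factorization reads
\begin{equation}\label{eq:J}
Q(h,f_\theta)=N_\theta\Big\{J_\theta(h)-\Big(\frac{\rho}{\kappa(f_\theta)}\Big)^A\Big\},\qquad J_\theta(h)=\int e_\theta^{1-A}h^A,
\end{equation}
where $e_\theta=e_{f_\theta}$ and $N_\theta=\kappa(f_\theta)^AM_\theta/A$.

\begin{lemma}\label{lem:overlap}
Let $0<t<1$, and let all functions below be nonnegative and integrable.
\begin{enumerate}
\item[(i)] With $\omega=\int\min\{F,H\}$, we have $\int F^{1-t}H^t\le\omega^{1-t}\|H\|_1^t+\|F\|_1^{1-t}\omega^t$.
\item[(ii)] If $\theta\mapsto F_\theta$ is continuous into $L^1$, and $H_m$ vanishes and is bounded in $L^1$, then $\int F_\theta^{1-t}H_m^t\to0$ uniformly on compact sets.
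\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply H\"older's inequality on $\{F\le H\}$ and on its complement. Part (i) gives pointwise convergence in (ii). Equicontinuity follows from
\begin{equation}\label{eq:holder}
\int|F^{1-t}-\widetilde F^{1-t}|\,H^t\le\|F-\widetilde F\|_1^{1-t}\|H\|_1^t ,
\end{equation}
so the convergence is uniform on compact sets.
\end{proof}

\begin{lemma}\label{lem:interior}
Assume (C2) and $A<1$. Let $K$ be compact, let $0\le u\le g$, and let $k_m\in\D$ vanish. Then, for $0<\epsilon<1$,
\[
\limsup_m\sup_{\theta\in K}Q(u+\epsilon k_m,f_\theta)\le\sup_{\theta\in K}Q(u,f_\theta).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:add} and $s-a=r(1-a)$,
\[
Q(u+\epsilon k_m,f_\theta)\le Q(u+\eta f_\theta,f_\theta)+c_\eta\int(f_\theta^r)^{1-a}k_m^a .
\]
The last term tends to zero uniformly on $K$, by Lemma~\ref{lem:overlap}(ii). The integrand of $Q(u+\eta f,f)$ is continuous in $f\in[0,\infty)$ and is bounded in modulus by a constant times $f^s+u^s$. So $Q(u+\eta f_\theta,f_\theta)$ is continuous in $\theta$. It decreases to $Q(u,f_\theta)$ as $\eta\downarrow0$. For a decreasing family of continuous functions on a compact set, the suprema converge to the supremum of the limit.
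\end{proof}

\begin{lemma}\label{lem:delete}
Let $\mu$ be nonatomic and $0<A<1$. Suppose that $\theta\mapsto e_\theta$ is continuous into $L^1$, that $e_\theta$ vanishes as $\theta\to\partial\Theta$, and that $g=e_\theta$ for some $\theta$. Then, under replacement,
\[
\inf_{u\in\U_\epsilon}\sup_\theta J_\theta(u)=1-\epsilon .
\]
\end{lemma}

\begin{proof}
For $u\in\U_\epsilon$ we have $\int g^{1-A}u^A\ge\int u=1-\epsilon$. For the converse, put $\phi_\theta=e_\theta^{1-A}g^A$, so that $\int\phi_\theta\le1$. By \eqref{eq:holder} and Lemma~\ref{lem:overlap}(i), the map $\theta\mapsto\phi_\theta$ is continuous into $L^1$ and tends to zero at $\partial\Theta$. Its range therefore contains a finite $\delta$-net. Lyapunov's convexity theorem states that a finite-dimensional nonatomic vector measure has convex range. It gives a set $D$ with $\int_D\phi=(1-\epsilon)\int\phi$ for $\phi=g$ and for each $\phi$ in the net. Then $u=g\ind_D\in\U_\epsilon$, and $J_\theta(u)=\int_D\phi_\theta\le1-\epsilon+\delta$ for all $\theta$.
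\end{proof}

\begin{lemma}\label{lem:ls}
A location-scatter model satisfies (C1) and is continuous in $L^t$ for all $1\le t<\infty$. The same holds for its escorts.
\end{lemma}

\begin{proof}
The escorts form the location-scatter model generated by $e_{f_0}$, so only the first claim needs proof. By approximation in $L^t$ and $L^1$, we may take $f_0$ continuous with compact support. Continuity is then clear. If $\theta_m\to\partial\Theta$, every subsequence has a further subsequence of one of three types. In the first, the least eigenvalue of $\Sigma_m$ tends to $0$, so the support lies in a slab whose width tends to $0$. In the second, $\det\Sigma_m\to\infty$, so $f_{\theta_m}\to0$ uniformly. In the third, $\Sigma_m$ converges and $\|\xi_m\|\to\infty$. In each case $f_{\theta_m}\to0$ in measure on every ball.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The idea of comparing the criterion at interior and boundary parameters comes from \citet{simpson}, \citet{pb} and \citet{roy23}. We make the comparison uniform over the neighbourhood and show that it is tight.

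Note that $V$ is finite on $(0,1)$. It is at most $M_g/s$. It exceeds $-\infty$ because $Q(u,f_\theta)\ge-BM_\theta/(As)$ if $A>0$, and by (C2) and \eqref{eq:scale} if $A\le0$.

\subsubsection*{Step 1: stability below $\epsilon^\dagger$}

Let $\epsilon<\epsilon^\dagger$. Choose $\epsilon_1\in(\epsilon,1)$ with $W(\epsilon_1)<V(\epsilon_1)\le V(\epsilon)$, and put $\eta=\epsilon_1-\epsilon$. Every $h=u+\epsilon k\in\mathcal N_\epsilon$ satisfies
\[
h\le(\epsilon k+\eta f_\theta)+g\ind_{\{g>\eta f_\theta\}} .
\]
The term in parentheses is $\epsilon_1$ times a member of $\D$. On $\{g>\eta f_\theta\}$ we have $f_\theta\le\min\{f_\theta,g\}/\eta$. So \eqref{eq:add} and Lemma~\ref{lem:escort} give
\[
Q(h,f_\theta)\le U_\theta(\epsilon_1)+c_\eta\eta^{a-s}\int\min\{f_\theta,g\}^{s-a}g^a .
\]
The integrand is at most $g^s$, so by (C1) the integral tends to zero as $\theta\to\partial\Theta$. The bound does not involve $h$. Hence there are a compact set $K$ and a number $v<V(\epsilon)$ such that $Q(h,f_\theta)\le v$ for all $\theta\notin K$ and all $h\in\mathcal N_\epsilon$. On the other hand, $\sup_\theta Q(h,f_\theta)\ge\sup_\theta Q(u,f_\theta)\ge V(\epsilon)$. Thus $K$ confines every $h\in\mathcal N_\epsilon$.

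\subsubsection*{Step 2: a strict gap above $\epsilon^\dagger$}

Let $\epsilon^\dagger<\epsilon_1<1$ and let $K$ be compact and nonempty. We claim that
\begin{equation}\label{eq:gap}
\sup_{\theta\in K}Q(u,f_\theta)<W(\epsilon_1)\quad\text{for some }u\in\U_{\epsilon_1}.
\end{equation}
Take $\epsilon_0\in(\epsilon^\dagger,\epsilon_1)$, so that $v:=V(\epsilon_0)\le W(\epsilon_0)\le W(\epsilon_1)$. Choose $u_j\in\U_{\epsilon_0}$ with $\sup_\theta Q(u_j,f_\theta)\to v$. Put $c=(1-\epsilon_1)/(1-\epsilon_0)<1$, so that $cu_j\in\U_{\epsilon_1}$. If $v<W(\epsilon_1)$, then $u=cu_j$ works for large $j$. So assume that $v=W(\epsilon_0)=W(\epsilon_1)$, and let $m_K=\min_KM_\theta>0$.

\emph{Case $A\le0$.} Write $R=R(u_j,f_\theta)$, which is at most $(M_g/m_K)^{1/s}$ on $K$. If $R=0$, then $Q(cu_j,f_\theta)=-\infty$. Otherwise
\[
Q(cu_j,f_\theta)=Q(u_j,f_\theta)+\ell_A(c)M_\theta R^A\le Q(u_j,f_\theta)+\ell_A(c)\,m_K(M_g/m_K)^{A/s}.
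\]
Since $\ell_A(c)<0$, \eqref{eq:gap} follows.

\emph{Case $A>0$.} We first show that $v\ge0$. Take $\theta_m\to\partial\Theta$ with $U_{\theta_m}(\epsilon_0)\to v$. If $v<0$, then $\liminf M_{\theta_m}>0$, because $U_\theta\ge-BM_\theta/(As)$. Since $\kappa(f_\theta)\ge1$,
\[
U_\theta(\epsilon_1)-U_\theta(\epsilon_0)\ge M_\theta\{\ell_A(\epsilon_1)-\ell_A(\epsilon_0)\}.
\]
This gives $W(\epsilon_1)>v$, a contradiction. So $v\ge0$, and \eqref{eq:scale} yields
\[
\limsup_j\sup_{\theta\in K}Q(cu_j,f_\theta)\le c^Av+(B/s)\ell_A(c)m_K<v .
\]
This proves \eqref{eq:gap}.

\subsubsection*{Step 3: breakdown above $\epsilon^\dagger$}

Let $\epsilon^\dagger<\epsilon_1<\epsilon<1$ and $\eta=\epsilon-\epsilon_1$. Fix a compact set $K$ and take $u$ from \eqref{eq:gap}. By Lemma~\ref{lem:escort}, there are $\theta_m\to\partial\Theta$ and $j_m\in\D$ with $Q(\epsilon_1j_m,f_m)\to W(\epsilon_1)$, where $f_m=f_{\theta_m}$. The sequence $j_m$ need not vanish, so we modify it.

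Fix a bounded, strictly positive density $w$. Put $\delta_m=(\int\min\{f_m,w\})^{1/2}$ and $E_m=\{f_m>\delta_mw\}$. Then $\delta_m\to0$ by (C1), and $\int_{E_m}w\le\delta_m$. Define $k_m\in\D$ by
\[
\epsilon k_m=\epsilon_1j_m\ind_{E_m}+\eta_mf_m,
\]
where $\eta_m\in[\eta,\epsilon]$ is chosen so that $\int k_m=1$. Off $E_m$ we have $k_m\le\delta_mw$. Hence $\int\min\{k_m,w\}\le2\delta_m$, and $k_m$ vanishes. By \eqref{eq:add} and H\"older's inequality,
\[
Q(\epsilon_1j_m,f_m)-Q(\epsilon k_m,f_m)\le c_\eta\int_{E_m^c}f_m^{s-a}j_m^a\le c_\eta\delta_m^{s-a}\|w\|_\infty^\alpha\to0 .
\]
Let $h_m=\frac{1-\epsilon}{1-\epsilon_1}u+\epsilon k_m\in\mathcal N_\epsilon$. By the last display, \eqref{eq:gap} and Lemma~\ref{lem:interior},
\[
\liminf_mQ(h_m,f_m)\ge W(\epsilon_1)>\sup_{\theta\in K}Q(u,f_\theta)\ge\limsup_m\sup_{\theta\in K}Q(h_m,f_\theta).
\]
So $h_m$ escapes $K$ for large $m$. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}

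In (a), write $M$ for the common value of $M_\theta$. Then $W(\epsilon)=M\{\ell_A(\epsilon\kappa)-\ell_A(\rho)\}$ and $V(\epsilon)=M\{\ell_A((1-\epsilon)\tau)-\ell_A(\rho)\}$. Thus $W(\epsilon)<V(\epsilon)$ exactly when $\epsilon\kappa<(1-\epsilon)\tau$.

In a location-scatter model $U_\theta$ does not depend on $\xi$, so $W(\epsilon)=\sup_\theta U_\theta(\epsilon)$. In (b), this is $0$ if $\epsilon\kappa\le\rho$ and $\infty$ otherwise. Also, $V(\epsilon)>0$ exactly when $(1-\epsilon)\tau>\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:pd}}

For $\alpha=0$ we have $M_\theta=\kappa(f_\theta)=\tau=1$ and $e_\theta=f_\theta$. Corollary~\ref{cor:closed}(a) gives $\ege=1/2$. Under replacement, \eqref{eq:J} and Lemma~\ref{lem:delete} give $V(\epsilon)=(1-\epsilon-\rho^A)/A$, while $W(\epsilon)=(\epsilon^A-\rho^A)/A$. Here $A=1+\lambda$. \qed

\subsection{Proof of Corollary~\ref{cor:lc}}

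For a log-concave density $f$ on $\R^p$, the function $\psi(t)=\ln(t^p\int f^t)$ is concave on $(0,\infty)$ \citep{fmw}. Since $\psi(1)=0$, the ratio $\psi(t)/(t-1)$ is nonincreasing for $t>1$. For $A\neq0$,
\[
\ln\kappa(f)-p\ln\gamma=\frac\alpha A\Big\{\frac{\psi(q)}{q-1}-\frac{\psi(s)}{s-1}\Big\}\le0,
\]
because $q-s$ has the sign of $A$. Letting $A\to0$ covers the remaining case. So $\kappa(f_\theta)\le\gamma^p$. If $\epsilon<\min\{\rho\gamma^{-p},1-\rho\}$, then $W(\epsilon)\le0<Q((1-\epsilon)g,g)\le V(\epsilon)$. The second bound follows from Corollary~\ref{cor:closed}(a) with $\tau=1$. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}

Fix $\epsilon\in(0,1)$ and $K$, and write $f'=f_{\theta'}$. Shrink $E$ so that $g$ and $f'$ are bounded on it. The function $y\mapsto\sigma(y,f)$ decreases on $[0,f]$ and increases afterwards, and $\sigma(0,f)=f^s/A$. Therefore $S((1-\epsilon)g,f')\le M_{f'}/A+S(g,f')<\infty$.

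Take $D\subset E$ with $0<\mu(D)=v<\infty$, and let $h=(1-\epsilon)g+\epsilon\ind_D/v$. Then $S(h,f')<\infty$. On $D$,
\[
\sigma(h,f_\theta)-\sigma(h,f')=\frac{f_\theta^s-f'^s}{A}+\frac sA\,h^A\{\ell_B(f')-\ell_B(f_\theta)\},
\]
where both sides may be $+\infty$. Off $D$ we use $\sigma(h,f_\theta)\ge0$. For all $\theta\in K$ this gives
\[
S(h,f_\theta)-S(h,f')\ge\frac sA\{\ell_B(c')-\ell_B(c)\}\epsilon^Av^{1-A}-\frac{M_{f'}}A-S((1-\epsilon)g,f').
\]
Since $\mu$ is nonatomic and $A>1$, we can choose $v$ so small that the right side is positive. Then $h$ escapes $K$, and $h$ lies in both neighbourhoods. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}\label{app:seq}

Let $K_1\subset K_2\subset\cdots$ be compact sets such that every compact set lies in one of them. Then
\begin{equation}\label{eq:Wk}
W_{\mathbf k}(\epsilon)=\lim_j\limsup_m\sup_{\theta\notin K_j}Q(\epsilon k_m,f_\theta).
\end{equation}
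The inequality $\le$ is clear. For the converse, choose $m_1<m_2<\cdots$ and $\theta_{m_j}\notin K_j$ along which $Q$ tends to the right side, and set $\theta_m=\theta_{m_j}$ for $m_j\le m<m_{j+1}$. This also shows that the supremum defining $W_{\mathbf k}$ is attained. We shall use the bound
\begin{equation}\label{eq:split}
(y+z)^A\le(dy)^A+\{dz/(d-1)\}^A\qquad(y,z\ge0,\ d>1),
\end{equation}
which follows by separating the cases $z\le(d-1)y$ and $z>(d-1)y$.

\emph{Part (a).} Choose $\epsilon_1>\epsilon$ and a number $v$ with $W_{\mathbf k}(\epsilon_1)<v<V(\epsilon)$. Then choose $c<1$ with $c\epsilon_1>\epsilon$ and $c^Av<V(\epsilon)$. By \eqref{eq:split} and \eqref{eq:scale}, there is a constant $C$ such that
\[
Q(h_m,f_\theta)\le c^AQ(\epsilon_1k_m,f_\theta)+\frac Bs\,\ell_A(c)M_\theta+C\int f_\theta^Bg^A .
\]
Dominated convergence gives $\int\min\{f_\theta,g\}^s\to0$ as $\theta\to\partial\Theta$. Apply Lemma~\ref{lem:overlap}(i) with $F=f_\theta^s$, $H=g^s$ and $t=A/s$. It shows that the last integral is $o(1)(1+M_\theta)$. The negative middle term absorbs the part $o(1)M_\theta$. By \eqref{eq:Wk}, for some $j$ and all large $m$,
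\[
\sup_{\theta\notin K_j}Q(h_m,f_\theta)<V(\epsilon)\le\sup_\theta Q(h_m,f_\theta).
\]

\emph{Part (b).} Take $\epsilon^\dagger_{\mathbf k}<\epsilon_0<\epsilon_1<\epsilon$ and a compact set $K$. By Lemma~\ref{lem:overlap}(ii), $\int f_\theta^Bk_m^A\to0$ uniformly on $K$. With \eqref{eq:split} this gives
\[
\limsup_m\sup_{\theta\in K}Q(h_m,f_\theta)\le\max_{\theta\in K}Q((1-\epsilon_1)g,f_\theta)<V(\epsilon_0)\le W_{\mathbf k}(\epsilon_0)\le W_{\mathbf k}(\epsilon).
\]
The maximum is attained by continuity, and the strict inequality holds because $\int f_\theta^Bg^A>0$. Since $h_m\ge\epsilon k_m$, \eqref{eq:Wk} shows that infinitely many $h_m$ escape $K$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\subsubsection*{Step 1: kernel estimates}

We need a small variant of the $L^1$ consistency theorem of \citet{devroye}. Let $(Y_i,I_i)$ be i.i.d., with $I_i\in\{0,1\}$ and $P(I_i=1,Y_i\in dy)=v(y)\,dy$. Put $\widehat v_n=n^{-1}\sum_{i\le n}I_i\varphi_{b_n}(\cdot-Y_i)$. We claim that $\|\widehat v_n-v\|_1\to0$ almost surely.

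The mean $v_n=v*\varphi_{b_n}$ tends to $v$ in $L^1$, and pointwise
\[
E|\widehat v_n-v_n|\le\min\big\{2v_n,\ (\|\varphi\|_\infty v_n/(nb_n^p))^{1/2}\big\}.
\]
Generalized dominated convergence gives $E\|\widehat v_n-v\|_1\to0$. Changing one pair changes the norm by at most $2/n$. By the bounded differences inequality, the norm deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$. The Borel--Cantelli lemma proves the claim.

\subsubsection*{Step 2: lower bound}

Let $\epsilon<\epsilon_1<\erep$. If $\widehat h$ is the kernel estimate after at most $\epsilon n$ replacements, then $\int\min\{\widehat h,g\}\ge1-\epsilon-\|\widehat g_n-g\|_1$. Almost surely, for large $n$, all such $\widehat h$ lie in the replacement neighbourhood $\mathcal N_{\epsilon_1}$. This set is stable by Theorem~\ref{thm:main}. Hence $\liminf\widehat\epsilon_n\ge\erep$.

\subsubsection*{Step 3: upper bound}

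Let $\erep<\epsilon_1<\epsilon<1$. We use \eqref{eq:J} and write $\beta=\rho/\kappa(f_0)$. The functional $J_\theta$ is monotone and subadditive, and $|J_\theta(h)-J_\theta(h')|\le\|h-h'\|_1^A$. By Lemmas~\ref{lem:overlap} and~\ref{lem:ls}, $J_\theta(h)\to0$ as $\theta\to\partial\Theta$, for each integrable $h\ge0$.

Put $d=\frac12\min\{\beta,\epsilon_1\}^A$ and $N_\ast=\inf_\theta N_\theta$. Choose a compact set $K_0$ outside which $J_\theta(g)\le d/2$, and take $u\in\U_{\epsilon_1}$ from \eqref{eq:gap} for $K_0$. We have
\[
W(\epsilon_1)=\sup_\theta N_\theta(\epsilon_1^A-\beta^A)\ge N_\ast(\epsilon_1^A-\beta^A).
\]
So there are a parameter $\theta_1$ and a number $v_0$ with
\[
\sup_{\theta\in K_0}Q(u,f_\theta)<v_0<Q(\epsilon_1e_{\theta_1},f_{\theta_1}),
\]
and such that $N_\ast(d-\beta^A)<v_0$ if $N_\ast>0$.

Using independent auxiliary randomization, retain each $X_i$ with probability $u(X_i)/g(X_i)$. Replace each remaining observation by $Z_i+z$, where the $Z_i$ are independent draws from $e_{\theta_1}$ and $z\in\R^p$. The resulting kernel estimate is $\widehat h_z=\widehat u_n+\widehat v_n(\cdot-z)$. By Step 1, $\widehat u_n\to u$ and $\widehat v_n\to\epsilon_1e_{\theta_1}$ in $L^1$ almost surely. Hence, almost surely for all large $n$, at most $\epsilon n$ points are replaced and
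\[
\sup_{\theta\in K_0}Q(\widehat u_n,f_\theta)<v_0<Q(\widehat v_n,f_{\theta_1}),\qquad\sup_{\theta\notin K_0}J_\theta(\widehat u_n)\le\frac{2d}3 .
\]

Fix such an $n$ and any compact set $K$. As $\|z\|\to\infty$, $J_\theta(\widehat v_n(\cdot-z))\to0$ uniformly on $K$. For large $\|z\|$ we therefore have
\[
Q(\widehat h_z,f_\theta)\le v_0\ \text{ on }K\cap K_0,\qquad
Q(\widehat h_z,f_\theta)\le v_K:=(d-\beta^A)\min_KN_\theta\ \text{ on }K\setminus K_0 .
\]
Let $L=\sup_{\theta\notin K}Q(\widehat h_z,f_\theta)$. For large $\|z\|$ the translate of $\theta_1$ by $z$ lies outside $K$, so $L>v_0$. If $N_\ast>0$, then $v_K\le N_\ast(d-\beta^A)<v_0<L$. If $N_\ast=0$, then $L\ge-\beta^A\inf_{\theta\notin K}N_\theta=0>v_K$. In both cases $\widehat h_z$ escapes $K$.

Since $K$ was arbitrary, $\widehat\epsilon_n\le\epsilon$ for all large $n$. This conclusion does not involve the auxiliary randomization, so by Fubini's theorem it holds for almost every sequence $(X_i)$. Hence $\limsup\widehat\epsilon_n\le\erep$. The statement about the MHDE follows from Corollary~\ref{cor:pd}. \qed

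\end{document}
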